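\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{itemsep=0mm,topsep=1.2mm}
\setlist[itemize]{itemsep=0mm,topsep=1.2mm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Consensus in Equilibrium:\\ Is It the Same as Sharing Inputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a network have a consensus equilibrium against coalitions of all agents but one exactly when
its agents can share their inputs resiliently?
Afek, Harel, Jacob-Fanani and Sulamy stated this equivalence for deterministic protocols and asked
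whether it extends to randomized ones. We show that it fails in both directions.
We work in their model: a synchronous network with an odd number $n$ of agents, uniform binary
inputs, exact equilibria, and coalitions that communicate only over the links.

For every odd $n\ge5$ there is a network with a two-round randomized algorithm for Resilient Input
Sharing (RIS) and no $(n-1)$-resilient equilibrium, in any number of rounds.
For every large odd $n$ there is a network with a deterministic equilibrium and no RIS algorithm,
even a randomized one. So the deterministic equivalence also fails as stated, the reason being that
RIS forbids an agent even to relay what it hears from a neighbor that could know its input.
We also show that coins enlarge the set of networks that have an equilibrium.
If $m$ leaves are each joined to a clique of $h\ge2$ hubs, a deterministic equilibrium exists
\emph{iff} $m\le\binom{h}{\lfloor h/2\rfloor}$, whereas with coins three hubs suffice for any number
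of leaves.
\end{abstract}

\section{Introduction}

A rational agent that takes part in a consensus protocol may prefer one decision to the other, and
will cheat if cheating makes that decision more likely. The strongest guarantee one can ask for is an
$(n-1)$-resilient equilibrium, in which cheating does not pay even when all agents but one collude.
Afek, Harel, Jacob-Fanani and Sulamy \cite{AHJS} determined what such an equilibrium must compute.
The inputs must be uniform bits, the number $n$ of agents must be odd, and the decision must be the
XOR of the inputs.

This leaves the question of which networks allow it. In a synchronous network an honest agent is
protected by the time its input needs to spread through the coalition. The authors of \cite{AHJS}
captured this in the Resilient Input Sharing (RIS) problem: everyone must learn all the inputs, and no
agent may receive new information from a neighbor that could already guess that agent's input.
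Their Theorem~5.1 states that, for odd $n$ and uniform inputs, a network has a deterministic
equilibrium if and only if it has a deterministic RIS algorithm. The first open problem they list is
to extend this equivalence to randomized protocols.

In this paper we show that neither direction extends. With coins an agent can split its input into
shares, so that no neighbor knows anything about it. This is enough for RIS. It is not enough for
consensus, because the neighbors can bias the decision by acting separately on their own shares. We
prove that in a network of five agents no protocol prevents this. In the other direction, an agent can
safely forward a message from a neighbor that knows its input, provided that it does not use the
message in its own decision. We construct a network in which such forwarding makes consensus possible,
and in which the inputs cannot be shared without it. The consensus protocol is deterministic, so this
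network is also a counterexample to the ``only if'' part of \cite[Theorem~5.1]{AHJS}.

It is then natural to ask whether coins help consensus at all. They do, as soon as the shares can be
sent along three routes and checked against each other.

\subsection{Our Contributions}
Throughout, the network is synchronous, $n$ is odd, the inputs are independent uniform bits, and
\emph{equilibrium} means exact $(n-1)$-resilient equilibrium for binary consensus. The network
$H(h,m)$, for $h\ge2$ and $m\ge1$, consists of a clique of $h$ \emph{hubs} and of $m$ \emph{leaves}, each
adjacent to all the hubs and to nothing else.
\begin{description}
\item[(\S\ref{sec:hubs})] For every odd $n\ge5$, $H(2,n-2)$ has a randomized RIS algorithm and no
equilibrium.
\item[(\S\ref{sec:hubs})] $H(h,m)$ has a deterministic equilibrium \emph{iff}
$m\le\binom{h}{\lfloor h/2\rfloor}$.
\item[(\S\ref{sec:coins})] If every two closed neighborhoods share at least three agents, there is a
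two-round randomized equilibrium. Hence for every odd $n\ge7$, $H(3,n-3)$ has an equilibrium but no
deterministic one.
\item[(\S\ref{sec:relay})] For every sufficiently large odd $n$, some network has a six-round
deterministic equilibrium and no RIS algorithm, deterministic or randomized.
\end{description}
Section~\ref{sec:model} gives the model, including the precise property of RIS that the last result
uses. Section~\ref{sec:disc} discusses what is left of the equivalence.

\subsection{Related Work}
Abraham, Dolev and Halpern \cite{ADH} gave $(n-1)$-resilient leader election protocols for
synchronous rings and complete networks. Afek, Ginzberg, Landau Feibish and Sulamy \cite{AGLS}
introduced knowledge sharing as a building block and derived consensus from it. The impossibility for
even $n$ appears in \cite{JH} and \cite{AHJS}. The latter is the closest work to ours. Its Figure~1 shows an
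input split into two XOR shares, a device also used in \cite{ARS}, and its Appendix~C explains why its
reduction from consensus to RIS does not handle coins. We are not aware of a later result on the
equivalence. Rational consensus with crash failures is studied in \cite{BCZ,HV}.

That hiding a value does not stop an adversary from submitting a related one is the phenomenon of
\emph{malleability}, studied by Dolev, Dwork and Naor \cite{DDN}. Our randomized protocol is built from
known tools. It uses Shamir's secret sharing \cite{Shamir}. It encodes a bit as a random preimage under a
random function, as in the theory of split-state non-malleable codes \cite{DPW,CG}; see also
non-malleable secret sharing \cite{GK}. Yifrach and Mansour \cite{YM} use a random function for rational
leader election. A random function alone leaves a small bias, which an exact equilibrium does not allow.
We remove it with the homomorphism test of Blum, Luby and Rubinfeld \cite{BLR}, giving each agent a
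different prime modulus.

\section{Model}\label{sec:model}

We follow \cite[Sections 2 and 5]{AHJS}. The network $G=(V,E)$ is $2$-vertex-connected and known to all,
and $V=\{1,\dots,n\}$. All agents start in round $1$. A message sent in round $t$ arrives at the end of
that round. Messages are finite strings, and silence counts as a message.

Agent $i$ has an input $I_i$ and outputs a decision $D_i\in\{0,1,\bot\}$, where $\bot$ aborts the
protocol. An outcome is \emph{legal} if all agents decide the same bit and this bit is some agent's input.
The \emph{seed} of an agent consists of its input and its private coins. Seeds are independent. A protocol
must halt and be correct with probability $1$ when everyone follows it. We place no bound on the number of
rounds or on the length of messages.

\subsection{Coalitions}
The utility of a legal outcome depends only on the bit decided, and no agent prefers an illegal outcome to
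a legal one. A coalition may agree on a strategy in advance, knowing its members' inputs and using shared
randomness. During the run it communicates only over the links. A consensus protocol is an
\emph{equilibrium} if, for all such utilities, no coalition of at most $n-1$ agents has a strategy that
raises the expected utility of each of its members.

\begin{lemma}\label{lem:eq}
A protocol is an equilibrium if and only if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item When everyone follows it, all agents decide $\bigoplus_j I_j$.
\item For every agent $i$, every strategy of $V\setminus\{i\}$ and every bit $v$: $P[D_i=v]\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
An equilibrium satisfies (a) by \cite[Theorem~3.1]{AHJS}. For (b), let $V\setminus\{i\}$ have $v$ among
its inputs, with utility $1$ if $v$ is legally decided and $0$ otherwise. Following the protocol gives it
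$\frac12$. Playing the strategy and always deciding $v$ gives it $P[D_i=v]$.

Conversely, since $n$ is odd, (a) gives legal outcomes, and from the point of view of any coalition
each bit is decided with probability $\frac12$. A deviation of a coalition that excludes $i$, together with
the honest play of the others, is a strategy of $V\setminus\{i\}$. By (b) it can only move probability
from legal outcomes to illegal ones.
\end{proof}
By averaging, it is enough to check (b) for deterministic strategies.

\subsection{Notations}
\begin{itemize}
\item $N[i]$ is the set consisting of $i$ and its neighbors.
\item $d_i(u,w)$ is the distance between $u$ and $w$ in $G$ with $i$ removed.
\item $M_i(w,t)$ is the list of messages of $i$ that can reach $w$ before round $t$ without passing
through $i$ again. The message that $i$ sends to $u$ in round $s$ is in the list iff $s+d_i(u,w)<t$.
\end{itemize}
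By flooding, the coalition $V\setminus\{i\}$ can give $M_i(w,t)$ to each $w$ by the start of round $t$.
Conversely, once the seeds and strategies of $V\setminus\{i\}$ are fixed, induction on $t$ shows that
whatever $w$ sends in round $t$ is a function of $M_i(w,t)$.

\subsection{Resilient Input Sharing}
In \cite[Section~5.1]{AHJS}, agent $w$ is an \emph{$i$-knower} at round $t$ if its knowledge at the start
of the round, including whatever $V\setminus\{i\}$ could have shared with it, makes one value of $I_i$
more likely than the other. An algorithm solves \emph{RIS} if it terminates, every agent learns all the
inputs, and no agent $i$ ever receives new information from an $i$-knower.

Our RIS algorithm meets this requirement in the strongest sense, since there are no knowers at all while
messages are being sent. Our impossibility result for RIS uses only the following weak form of it.

\begin{definition}\label{def:ris}
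In a given run, $w$ is \emph{$i$-informed} at round $t$ if $M_i(w,t)$ and the seeds of $V\setminus\{i\}$
determine $I_i$. That is, with the other seeds fixed, the seeds of $i$ that have the opposite input and
produce the same $M_i(w,t)$ have probability zero.

An algorithm is \emph{weakly resilient} if the following holds for any two of its runs (outside a set of
runs of probability zero). If agent $i$ starts round $t$ in the same state in both, and gets the same
round-$t$ message in both from each neighbor that is not $i$-informed at round $t$ of the first run, then
$i$ ends round $t$ in the same state in both.
\end{definition}

The coalition can fix its seeds in advance, so an $i$-informed agent is an $i$-knower. Hence every RIS
algorithm is weakly resilient. The state of an agent is whatever determines its later messages and its
output, so weak resilience allows a knower to send messages that $i$ can predict or that $i$ discards. It
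does not allow $i$ to forward new information from an $i$-informed agent. This agrees with \cite{AHJS},
where a message is informative if it can alter the rest of the recipient's run, including what the
recipient sends (Appendix~B there).

\section{Input Sharing Does Not Imply Consensus}\label{sec:hubs}

\begin{theorem}\label{thm:two}
For every odd $m\ge3$, the network $H(2,m)$ has a two-round randomized RIS algorithm, and has no
equilibrium.
\end{theorem}

The only $2$-connected network on three agents is the triangle, which has both. So the five agents of
$H(2,3)$ are the fewest possible. The same method determines the deterministic threshold for any number
of hubs.

\begin{theorem}\label{thm:sperner}
Let $h\ge2$ and let $h+m$ be odd. Then $H(h,m)$ has a deterministic equilibrium if and only if
$m\le\binom{h}{\lfloor h/2\rfloor}$.
\end{theorem}

\subsection{Reduction to a Single Round}
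A \emph{transcript} lists all messages on all links in an initial segment of rounds. It is
\emph{possible} if it has positive probability when everyone follows the protocol. A transcript $\pi$
occurs iff each agent's seed is \emph{consistent} with it, meaning that the agent sends its messages in
$\pi$ when it receives its messages in $\pi$. Hence the seeds remain independent given $\pi$.

Fix a possible transcript $\pi$ in $H(h,m)$. Let $a_j=(a_j^1,\dots,a_j^h)$ be the messages that leaf $j$
sends to the hubs in the next round, and let $C_j$ be the set of values of $a_j$ that have positive
probability given $\pi$. A map $f:C_i\to C_j$ is \emph{local} if, for every hub $c$, the coordinate
$f(a)^c$ depends only on $a^c$. Both theorems rest on the following lemma, proved in
Section~\ref{sec:critical}.

\begin{lemma}\label{lem:critical}
Every equilibrium on $H(h,m)$ with $m\ge2$ has a possible transcript $\pi$ with these properties.
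\begin{enumerate}
\item For each leaf $j$ there is a function $s_j$ from $C_j$ onto $\{0,1\}$ such that $I_j=s_j(a_j)$
given $\pi$.
\item For each leaf $i$ and all local maps $f_j:C_i\to C_j$, one for each other leaf $j$,
\begin{equation}\label{eq:zero}
\E\Big[(-1)^{s_i(a_i)+\sum_{j\ne i}s_j(f_j(a_i))}\ \Big|\ \pi\Big]=0 .
\end{equation}
\end{enumerate}
\end{lemma}

When we apply (\ref{eq:zero}), the maps that we do not specify are constant.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For RIS, each agent $j$ picks a random bit $r_j$. In round $1$ it gives $r_j$ to hub $1$ and
$r_j\oplus I_j$ to hub $2$ (a hub keeps its own share). In round $2$ both hubs send all their shares to
everyone. At the start of round $2$, whatever the coalition does, no agent other than $j$ holds more than
one share of $I_j$. So there are no knowers in either round, and at the end everyone knows all the inputs.

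Now suppose there is an equilibrium, and take $\pi$ from Lemma~\ref{lem:critical}. Call leaf $j$
\emph{$c$-flexible} if two vectors in $C_j$ differ only in coordinate $c$ and have different values of
$s_j$. By choosing between these two vectors we get, for any leaf $i\neq j$ and any Boolean function
$\phi$, a local map $f_j:C_i\to C_j$ with $s_j(f_j(a))=\phi(a^c)$. If $j$ is not $c$-flexible, then $s_j$
is a function of the other coordinate.

\emph{Every leaf is $1$-flexible or $2$-flexible.} If leaf $i$ is neither, each coordinate alone
determines $s_i$. Take another leaf $j$ and $b_0,b_1\in C_j$ with $s_j(b_x)=x$. The map
$f_j(a)=b_{s_i(a)}$ is local and makes the left side of (\ref{eq:zero}) equal to $\pm1$.

\emph{If leaf $j$ is $1$-flexible, then no other leaf $k$ is $2$-flexible.} Otherwise take a third leaf
$i$. Using $f_j$ and $f_k$ in (\ref{eq:zero}) gives
\[
\E\big[(-1)^{s_i(a_i)}\,\phi(a_i^1)\,\psi(a_i^2)\ \big|\ \pi\big]=0
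\]
for all functions $\phi,\psi$ with values $\pm1$. An indicator function is the average of two such
functions, so the identity also holds for indicators. Taking the indicators of the two coordinates of a
vector in $C_i$, we find that this vector has probability zero, a contradiction.

By symmetry we may assume that some leaf $j$ is $1$-flexible. Another leaf $i$ is then not $2$-flexible,
so $s_i(a)$ is a function of $a^1$. Hence there is a local map with $s_j(f_j(a))=s_i(a)$, which
contradicts (\ref{eq:zero}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sperner}]
Suppose there is a deterministic equilibrium. We may assume $m\ge2$ and take $\pi$ from
Lemma~\ref{lem:critical}. Each $C_j$ consists of two vectors, one for each input. Let $S_j$ be the set of
coordinates in which they differ. If $S_j\subseteq S_i$ for distinct leaves $i,j$, then the map
$C_i\to C_j$ that preserves the input is local, which contradicts (\ref{eq:zero}). So none of the $m$ sets
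contains another, and Sperner's theorem \cite{Sperner} gives $m\le\binom{h}{\lfloor h/2\rfloor}$.

Conversely, assign to the leaves distinct sets $S_j$ of $\lfloor h/2\rfloor$ hubs. In round $1$, leaf $j$
sends $I_j$ to $S_j$, and every hub sends its input to the leaves. In round $2$, every hub sends its input
to the other hubs, a fixed hub of $S_j$ sends $I_j$ to the hubs outside $S_j$, and a fixed hub of
$S_j\setminus S_i$ sends $I_j$ to leaf $i$. Each agent decides the XOR of its input and the $n-1$ bits it
received, reading a missing or malformed bit as $0$. No agent listens in round $2$ to a neighbor it spoke
to in round $1$. So under any strategy these bits are independent of its input, and Lemma~\ref{lem:eq}
applies.
\end{proof}

\subsection{Proving Lemma~\ref{lem:critical}}\label{sec:critical}
We first show that a coalition can apply local maps in any round with no risk of detection.

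\begin{lemma}\label{lem:rewrite}
Fix an equilibrium on $H(h,m)$, a possible transcript $\pi$ and a leaf $i$. For each other leaf $j$ choose
a local map $f_j:C_i\to C_j$ and an arbitrary map $\xi_j:C_i\to\{0,1\}$, such that for every $a\in C_i$
the event $\{I_j=\xi_j(a),\ a_j=f_j(a)\}$ has positive probability given $\pi$. Then
\[
B=\E\Big[(-1)^{I_i+\sum_{j\ne i}\xi_j(a_i)}\ \Big|\ \pi\Big]
\]
does not depend on the choice of the maps.
\end{lemma}

\begin{proof}
Let $\pi$ have $t-1$ rounds. The coalition $V\setminus\{i\}$ independently draws the following fictitious
seeds in advance, all conditioned on being consistent with $\pi$:
\begin{itemize}
\item one seed for each hub, conditioned also on a fixed input that is possible given $\pi$;
\item one default seed for each leaf $j\ne i$;
\item for each leaf $j\ne i$ and each value of $(I_j,a_j)$ that is possible given $\pi$, one seed
conditioned on that value.
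\end{itemize}
Let $\rho_*$ consist of the hub seeds and the default seeds. For $a\in C_i$, let $\rho_a$ consist of the
hub seeds and, for each leaf $j\ne i$, the seed drawn for $(\xi_j(a),f_j(a))$.

The hubs flood the messages of $i$. If these depart from $\pi$ in the first $t-1$ rounds, the hubs always
send $i$ what they would send in the honest run with seeds $\rho_*$. Otherwise, with $a$ the vector that
$i$ sends in round $t$, they send what they would send in the honest run with seeds $\rho_a$. Each hub $c$
has the information to do this:
\begin{itemize}
\item Up to round $t$ it uses $\rho_*$. If $i$ follows $\pi$, then every $\rho_a$ prescribes the same
messages to $i$ in these rounds, because they are determined by $\pi$ and the seed of $c$.
\item In round $t+1$ it knows whether $i$ followed $\pi$. If so, its message under $\rho_a$ is determined
by $\pi$, the hub seeds, $a^c$ and the coordinates $f_j(a)^c$. It knows all of these, since the $f_j$ are
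local.
\item From round $t+2$ on it also knows $a$.
\end{itemize}
Thus $i$ sees an honest run in which the other seeds are $\rho_*$ or some $\rho_a$. There are countably
many such assignments, each distributed as honest seeds conditioned on an event of positive probability.
So with probability $1$, agent $i$ decides the XOR of $I_i$ and the inputs in the assignment used. In
particular it decides a bit, and by Lemma~\ref{lem:eq}(b) this bit is uniform. Therefore
\[
0=\E\big[(-1)^{D_i}\big]=\kappa\pm pB .
\]
Here $p>0$ is the probability that the seed of $i$ is consistent with $\pi$, $\kappa$ is the contribution
of its other seeds, and the sign is given by the inputs of the hubs. None of these depends on the maps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Say that a possible transcript \emph{reveals} leaf $j$ if $I_j$ is almost surely constant given it. Such
transcripts exist. Indeed, there are countably many transcripts, so at the end of some possible transcript
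hub $1$ has decided with positive probability. Given this transcript and on this event, $I_j$ is the XOR of
that decision and the other inputs. The event and this XOR depend only on the seeds of agents other than
$j$, which are independent of $I_j$. So $I_j$ is constant.

Take a shortest transcript that reveals some leaf, say $i$, and remove its last round to obtain $\pi$. Then
$\pi$ reveals no leaf, and some vector $a^*\in C_i$ determines $I_i$ given $\pi$.

Suppose that for another leaf $j$ some $b\in C_j$ occurs with both inputs. Apply Lemma~\ref{lem:rewrite}
with constant maps, where $f_j\equiv b$, and then flip $\xi_j$ at the single point $a^*$. This changes $B$
by $\pm2P[a_i=a^*\mid\pi]\ne0$, a contradiction. So for every leaf $j\ne i$, every vector of $C_j$
determines $I_j$. Exchanging the roles of $i$ and $j$ gives the same for $i$. The resulting functions $s_j$
are onto because $\pi$ reveals no leaf.

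By Lemma~\ref{lem:rewrite} with $\xi_j=s_j\circ f_j$, the left side of (\ref{eq:zero}) is the same for all
local maps. For constant maps, replacing one constant by a vector with the other value of $s_j$ reverses
its sign. So it is zero.
\end{proof}

\section{Coins Enlarge the Set of Networks}\label{sec:coins}

\begin{theorem}\label{thm:three}
Let $n$ be odd, and suppose that $|N[i]\cap N[j]|\ge3$ for all agents $i\ne j$. Then the network has a
two-round randomized equilibrium with messages of $O(n\log n)$ bits.
\end{theorem}

In $H(h,m)$ every closed neighborhood contains all the hubs. Together with Theorem~\ref{thm:sperner} this
gives:

\begin{corollary}
If $h\ge3$, $h+m$ is odd and $m>\binom{h}{\lfloor h/2\rfloor}$, then $H(h,m)$ has an equilibrium but no
deterministic one. In particular this holds for $H(3,n-3)$ for every odd $n\ge7$.
\end{corollary}

By Theorem~\ref{thm:two}, the number three in Theorem~\ref{thm:three} cannot be lowered to two.

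\subsection{The Protocol}
Let $Q=Cn^4$ for a large absolute constant $C$, and fix distinct primes $q_1,\dots,q_n\in[Q,2Q]$. A
\emph{line} is a polynomial of degree at most one. Let $L_i$ be the set of the $q_i^2-1$ nonzero lines over
$\F_{q_i}$. The protocol uses public labelings $s_i:L_i\to\{0,1\}$ with $s_i(-\ell)=1-s_i(\ell)$, chosen
below. For all $i\ne j$ fix a set $T_{ij}$ of three agents in $N[i]\cap N[j]$.

\begin{description}
\item[Round 1.] Agent $j$ picks $\ell_j$ uniformly among the lines in $L_j$ with label $I_j$. It sends
$\ell_j(w)$ to each neighbor $w$.
\item[Round 2.] For all $i\ne j$, each $w\in T_{ij}\setminus\{i\}$ reports $\ell_j(w)$ to $i$.
\item[Decision.] Agent $i$ now has three points for each $j\ne i$, one for each member of $T_{ij}$.
Missing or malformed values are read as $0$. If for every $j$ the three points lie on a line
$\ell'_j\in L_j$, then $D_i=I_i\oplus\bigoplus_{j\ne i}s_j(\ell'_j)$. Otherwise $D_i=\bot$.
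\end{description}

Fix an agent $i$ and write $q=q_i$. Since $s_i$ is balanced, $\ell_i$ is uniform in $L_i$. Under a
deterministic strategy of $V\setminus\{i\}$, the value that $i$ records for $j$ at $w\in T_{ij}$ is
$g_{j,w}(\ell_i(w))$ for some function $g_{j,w}:\F_q\to\F_{q_j}$, which is constant if $w=i$. We call any
family $g$ of such functions a \emph{tampering} against $i$. For $\ell\in L_i$, let $Z_g(\ell)=0$ if $i$
aborts when $\ell_i=\ell$, and let $Z_g(\ell)=(-1)^{\sum_{j\ne i}s_j(\ell'_j)}$ otherwise.

We use two lemmas, proved in Section~\ref{sec:coinlemmas}. The first bounds the gain of any tampering.
The second implies that a tampering which is rarely caught is almost constant.

\begin{lemma}\label{lem:labels}
Let $\varepsilon=1/(25n)$. The labelings can be chosen so that for every $i$, with $q=q_i$:
\begin{enumerate}
\item for every agent $w$, every $a\in\F_q$ and every bit $b$, at least $q/4$ lines $\ell\in L_i$ have
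$\ell(w)=a$ and $s_i(\ell)=b$;
\item every tampering $g$ against $i$ satisfies
$\big|\E_{\ell\in L_i}[(-1)^{s_i(\ell)}Z_g(\ell)]\big|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:blr}
Let $q\ne q'$ be primes, let $g_1,g_2,g_3:\F_q\to\F_{q'}$, and let $\theta<\frac16$. Suppose that
$g_1(x_1)+g_2(x_2)+g_3(x_3)=0$ for at least a fraction $1-\theta$ of the solutions of $x_1+x_2+x_3=0$.
Then each $g_k$ is constant outside a set of at most $2\theta q$ points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Honest runs decide the XOR, and a message consists of at most $n$ field elements of $O(\log n)$ bits. It
remains to check Lemma~\ref{lem:eq}(b). Fix $i$, a bit $v$ and a tampering $g$, and let $\eta$ be the
probability that $i$ aborts. By part 2 of Lemma~\ref{lem:labels},
\[
P[D_i=v]=\frac{1-\eta}{2}+\frac{(-1)^v}{2}\,\E_{\ell\in L_i}\big[(-1)^{s_i(\ell)}Z_g(\ell)\big]
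\le\frac{1-\eta+\varepsilon}{2}.
\]
So we may assume that $\eta<\varepsilon$.

Let $T_{ij}=\{w_1,w_2,w_3\}$ and $(\lambda_1,\lambda_2,\lambda_3)=(w_2-w_3,\,w_3-w_1,\,w_1-w_2)$. These
integers are nonzero modulo each of our primes, and three points $(w_k,y_k)$ are collinear iff
$\sum_k\lambda_ky_k=0$. As $\ell$ ranges over all $q^2$ lines, the triple $x_k=\lambda_k\ell(w_k)$ ranges
over all solutions of $x_1+x_2+x_3=0$. Apply Lemma~\ref{lem:blr} to the functions
$x\mapsto\lambda_k\,g_{j,w_k}(x/\lambda_k)$ with $\theta=\varepsilon+q^{-2}$. It shows that each $g_{j,w}$
equals a constant $y_{j,w}$ on most of $\F_q$. Let $X_{j,w}$ be the set where $g_{j,w}\neq y_{j,w}$, and let
$\delta q$ be the largest size of any $X_{j,w}$. Then
\[
\delta\le2(\varepsilon+q^{-2})\le\frac1{12n}.
\]

Call $\ell\in L_i$ \emph{exceptional} if $\ell(w)\in X_{j,w}$ for some $j$ and $w\in T_{ij}$, and
\emph{regular} otherwise. At most $3n\delta q^2\le q^2/4$ lines are exceptional and at most
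$\varepsilon q^2$ lead to an abort, so some regular line leads to no abort. All regular lines give $i$ the
same values $y_{j,w}$. Hence these values are collinear for each $j$, and there is a bit $b$ such that
$D_i=s_i(\ell)\oplus b$ on all regular lines.

We now count the lines on which $D_i=v$. Exactly $|L_i|/2$ lines have label $v\oplus b$. By part 1 of
Lemma~\ref{lem:labels}, applied to the points of a largest $X_{j,w}$, at least $\delta q^2/4$ of them are
exceptional. So at most $|L_i|/2-\delta q^2/4$ regular lines give $D_i=v$.

Changing exactly one of three collinear values destroys collinearity. So an exceptional line that leads to
no abort has $\ell(w)\in X_{j,w}$ and $\ell(w')\in X_{j,w'}$ for some $j$ and two distinct
$w,w'\in T_{ij}$. Two values determine a line, so there are at most $3n(\delta q)^2\le\delta q^2/4$ such
lines. In total at most $|L_i|/2$ lines give $D_i=v$.
\end{proof}

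\subsection{Proving Lemmas~\ref{lem:labels} and~\ref{lem:blr}}\label{sec:coinlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
For every $i$ and every pair $\{\ell,-\ell\}\subset L_i$, choose independently and uniformly which member
gets label $0$. Fix $i$.

For $a=0$, the $q-1$ nonzero lines with $\ell(w)=0$ are closed under negation, so exactly half have each
label. For $a\ne0$, the $q$ lines with $\ell(w)=a$ have independent labels. By Hoeffding's inequality and a
union bound, part 1 fails with probability at most $2nq\,e^{-q/8}$.

For part 2, condition on the labelings $s_j$ with $j\ne i$. This fixes $Z_g$ for every $g$. The sum
$\sum_{\ell}(-1)^{s_i(\ell)}Z_g(\ell)$ splits into $(q^2-1)/2$ independent terms, one for each pair, with
mean $0$ and values in $[-2,2]$. By Hoeffding's inequality its absolute value exceeds
$\varepsilon(q^2-1)$ with probability at most $2e^{-\varepsilon^2(q^2-1)/4}$. There are at most
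$(2Q)^{3nq}$ tamperings, so part 2 fails with probability at most
\[
2\exp\Big(q\Big(3n\ln(2Cn^4)-\frac{Cn^2}{5000}\Big)\Big).
\]
For large $C$ both bounds are below $1/(2n)$ for all $n$. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blr}]
This is the argument of \cite{BLR} for three functions. Fix $d\in\F_q$ and let $x,y$ be independent and
uniform. Each of the triples $(x+d,\,y,\,-x-y-d)$ and $(x,\,y+d,\,-x-y-d)$ is a uniform solution. So with
probability at least $1-2\theta$,
\[
g_1(x+d)-g_1(x)=g_2(y+d)-g_2(y).
\]
Fixing the best $y$, we get a value $\varphi(d)$ such that $g_1(x+d)-g_1(x)=\varphi(d)$ for at least a
fraction $1-2\theta$ of all $x$. Given $d$ and $d'$, since $6\theta<1$, there is an $x$ for which this
identity holds at $(x,d)$, at $(x+d,d')$ and at $(x,d+d')$. Hence $\varphi(d+d')=\varphi(d)+\varphi(d')$.
The only additive map from $\F_q$ to $\F_{q'}$ is zero. Averaging over $d$, we get $g_1(x')=g_1(x)$ with
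probability at least $1-2\theta$ for independent uniform $x,x'$. Fixing the best $x$ proves the claim for
$g_1$, and the other two functions are symmetric.
\end{proof}

\section{Consensus Does Not Imply Input Sharing}\label{sec:relay}

\begin{theorem}\label{thm:relay}
For every sufficiently large odd $n$ there is a $2$-connected network of $n$ agents that has a six-round
deterministic equilibrium, and in which no weakly resilient algorithm, deterministic or randomized, lets
every agent learn all the inputs. In particular the network has no RIS algorithm.
\end{theorem}

This contradicts Theorem~5.7 of \cite{AHJS} and the ``only if'' part of Theorem~5.1 there. Their proof
relies on the remark, made just after the definition of RIS, that in an equilibrium no $i$-knower can send
new information to $i$. The remark does not hold for information that $i$ only forwards. The results in
Sections~3 and~4 of \cite{AHJS} do not depend on it.

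\subsection{The Network}
Let $F$ be a finite group with elements $\alpha_1,\alpha_2,\beta_1,\beta_2$ such that no nonempty reduced
word of length at most $8$ in these letters and their inverses equals $1$. Here is a standard construction.
In the free group, left multiplication by a letter is a partial injection of the set of reduced words of
length at most $8$. Extend each of the four partial injections to a permutation of this set, and let $F$ be
the group they generate. Each nonempty reduced word of length at most $8$ moves the empty word.

Let $X$ consist of the words $\alpha_k\alpha_l$ and $\beta_k\beta_l$, for $k,l\in\{1,2\}$, and their
inverses. The network has three layers.
\begin{itemize}
\item \emph{Outer agents} $c_g$, for $g\in F$. Agent $c_g$ is adjacent to its two \emph{successors}
$c_{g\alpha_k}$ and its two \emph{predecessors} $c_{g\alpha_k^{-1}}$.
\item \emph{Inner agents} $p_g$, for $g\in F$. Agent $p_g$ is adjacent to its two successors
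$p_{g\beta_k}$, its two predecessors $p_{g\beta_k^{-1}}$, and to $c_g$. We call $p_g$ the \emph{port} of
both $c_g$ and $p_g$.
\item The \emph{core}, a clique consisting of:
\begin{itemize}
\item for each unordered pair $g\ne g'$ with $g^{-1}g'\notin X$, a \emph{mailbox} adjacent to $p_g$ and
$p_{g'}$;
\item for each $g$, a \emph{feeder} adjacent to $p_g$;
\item one agent $z$ with no neighbor outside the core;
\item further feeders with no neighbor outside the core, as many as are needed to reach $n$ agents.
\end{itemize}
\end{itemize}
The words $\alpha_k^{\pm1}$ differ in $F$ from the words of $X$, so the ports of two adjacent outer agents
share a mailbox. In particular every port has at least two mailboxes. Every agent outside the core has two
disjoint paths to the core, so the network is $2$-connected.

\begin{lemma}\label{lem:geometry}
Let $u\ne v$ be agents outside the core.
\begin{enumerate}
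\item If $v^+$ is a successor and $v^-$ a predecessor of $v$, then $d_v(v^+,v^-)\ge3$ if $v$ is inner, and
$d_v(v^+,v^-)\ge5$ if $v$ is outer.
\item There are a successor $u^+$ of $u$, a predecessor $v^-$ of $v$, and a mailbox adjacent to the ports
of both $u^+$ and $v^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A shorter path that avoids the core forms, with $v$, a cycle of length at most $6$. Read the letters
on the edges of this cycle, skipping the edges $c_gp_g$. The word is nonempty, and it is reduced because
letters on the two sides of a skipped edge belong to different layers. It equals $1$ in $F$, which is
impossible. A shorter path that meets the core must pass from the port of $v^+$ to the port of $v^-$
through a single core agent. The indices of these two ports differ by an element of $X$, so there is no
such agent.

(2) Let $u$ have index $g$, and let $\gamma_1,\gamma_2$ be the letters of its layer. Let $v$ have index
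$g'$ and letters $\gamma'_1,\gamma'_2$, and put $y=g^{-1}g'$. If the claim fails, then all four elements
$\gamma_k^{-1}\,y\,(\gamma'_l)^{-1}$ lie in $X$. In particular $y$ is given by a reduced word of length at
most $4$. Choose $k$ so that this word does not begin with $\gamma_k$, and $l$ so that it does not end with
$\gamma'_l$. Then $\gamma_k^{-1}\,y\,(\gamma'_l)^{-1}$ is a reduced word of length at most $6$ that equals
a word of $X$ in $F$. By the choice of $F$ the two words are identical. So $y$ is empty and the two letters
belong to the same layer, which means that $u=v$.
\end{proof}

\subsection{A Deterministic Equilibrium}
For every ordered pair $u\ne v$ we fix a timed route that carries $I_u$ to $v$. Each agent along a route
forwards the bit it received on that route, reading a missing or malformed bit as $0$. Agent $v$ decides
the XOR of $I_v$ and the $n-1$ bits delivered by the \emph{last} steps of the routes that end at $v$. The
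bits that it forwards play no part in its decision.

A route that starts at an agent $u$ outside the core begins with an \emph{ascent} through a successor
$u^+$. A route that ends at an agent $v$ outside the core finishes with a \emph{descent} through a
predecessor $v^-$. In the table, the numbers are rounds.
\[
\begin{array}{l|r|l}
 & \text{ascent} & \text{descent}\\ \hline
\text{outer agent} &
u\xrightarrow{1}u^+\xrightarrow{2}\text{port of }u^+\xrightarrow{3}\text{core} &
\text{core}\xrightarrow{4}\text{port of }v^-\xrightarrow{5}v^-\xrightarrow{6}v\\
\text{inner agent} &
u\xrightarrow{2}u^+\xrightarrow{3}\text{core} &
\text{core}\xrightarrow{4}v^-\xrightarrow{5}v
\end{array}
\]
The route from $u$ to $v$ is as follows.
\begin{enumerate}
\item \emph{Neither is in the core.} Ascend to the mailbox given by Lemma~\ref{lem:geometry}(2), and descend
from it.
\item \emph{Only $v$ is in the core.} Ascend to a mailbox other than $v$, which sends the bit to $v$ in
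round $4$.
\item \emph{Only $u$ is in the core.} Let $f$ be the feeder adjacent to the port of some $v^-$. Unless
$u=f$, agent $u$ sends the bit to $f$ in round $3$. Descend from $f$.
\item \emph{Both are in the core.} If $v$ is a feeder, $u$ sends directly in round $3$. If neither is a
feeder, $u$ sends directly in round $4$. If only $u$ is a feeder, it sends to $z$ in round $3$, and unless
$v=z$, agent $z$ forwards to $v$ in round $4$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:relay}, existence of the equilibrium]
Honest runs decide the XOR. Fix an agent $v$ and a deterministic strategy of $V\setminus\{v\}$, and compare
the two runs with $I_v=0$ and $I_v=1$. We show that the last steps deliver the same bits to $v$ in both.
Then $D_v$ is uniform and Lemma~\ref{lem:eq} applies.

Let $v$ be outer. In round $2$ it only forwards bits received in round $1$, which are the same in both
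runs, and in rounds $3$ to $5$ it is silent. So before round $6$ its messages differ only in round $1$, on
the links to its successors. The last steps come from predecessors in round $6$. By
Lemma~\ref{lem:geometry}(1), $1+d_v(v^+,v^-)\ge6$, so $M_v(v^-,6)$ is the same in both runs.

Let $v$ be inner. It is silent in rounds $1$ and $4$, and in round $3$ it only forwards bits received in
round $2$, which are the same in both runs. So before round $5$ its messages differ only in round $2$, on
the links to its successors. The last steps come from predecessors in round $5$, and
$2+d_v(v^+,v^-)\ge5$.

Let $v$ be in the core. It is silent before round $3$, so the bits it gets in round $3$ are the same in both
runs. In round $3$ it sends only to feeders, and also to $z$ if $v$ is a feeder. The last steps in round $4$
come only from mailboxes, and also from $z$ if $v$ is not a feeder. So none of them comes from an agent that
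$v$ has spoken to.
\end{proof}

\subsection{No Resilient Input Sharing}
Suppose that a weakly resilient algorithm lets every agent learn all the inputs. Discard the set of runs,
of probability zero, in which it fails or which are excluded in Definition~\ref{def:ris}. By Fubini's
theorem we can fix a remaining run $R$ such that, for every agent, almost every replacement of that agent's
seed again gives a remaining run. Let $T$ be the last round of $R$.

For neighbors $w,k$ and a round $t\le T$, call $(w\to k,t)$ \emph{open} if $w$ is not $k$-informed at round
$t$ of $R$. An \emph{open path} is a simple path $v_0,\dots,v_r$ together with rounds $t_1<\dots<t_r$ such
that every $(v_{s-1}\to v_s,t_s)$ is open.

\begin{lemma}\label{lem:open}
If $(w\to k,t)$ is open, then for every $j\ne k$ there is an open path from $v_0=k$ to $v_r=j$ with
$t_1+d_k(v_1,w)\ge t$.
\end{lemma}

\begin{proof}
Since $w$ is not $k$-informed, we can replace the seed of $k$ to obtain a remaining run $R'$ with the
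opposite value of $I_k$ and the same $M_k(w,t)$. Every agent $v\ne k$ starts in the same state in $R$ and
$R'$. Let $\tau(v)$ be the first round at whose end its two states differ. We have $\tau(j)\le T$, because
by then $j$ has output in $R$ a value of $I_k$ that is wrong in $R'$.

If $\tau(v)\le T$, then by weak resilience some open $(v'\to v,\tau(v))$ carries different messages in the
two runs. Either $v'=k$, or $\tau(v')<\tau(v)$. Going backwards from $j$ in this way, we obtain an open path
from $k$ to $j$. Its first message differs in the two runs, so it is not in the list $M_k(w,t)$. This is the
required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}, impossibility of RIS]
All links are open in round $1$, so there is a last round $t^*$ in which some link into $z$ is open.

We claim that if $(p_g\to c_g,t)$ is open, then $t\le t^*$. Write $p=p_g$ and $c=c_g$.
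Lemma~\ref{lem:open} gives an open path from $c$ to $z$ with $t\le t_1+d_c(v_1,p)$. The path enters $z$ by
round $t^*$, so $t_1+d_c(v_1,z)\le t^*$. It is therefore enough to show that $d_c(v_1,p)\le d_c(v_1,z)$.
This is clear if $v_1=p$. Otherwise $v_1$ is an outer neighbor of $c$. Its port shares a mailbox with $p$,
so $d_c(v_1,p)\le3$, while every outer agent is at distance at least $3$ from $z$. This proves the claim.

Now apply Lemma~\ref{lem:open} to an open $(w\to z,t^*)$, with $j$ an outer agent. The neighbors of $z$
form a clique, so we get an open path from $z$ to $j$ with $t_1\ge t^*-1$. Let $v_s$ be its first outer
agent. Then $s\ge3$, so $t_s\ge t^*+1$. But $v_{s-1}$ is the port of $v_s$, which contradicts the claim.
\end{proof}

\section{Discussion}\label{sec:disc}

Consider four properties of a network: having an equilibrium or having an RIS algorithm, each with or
without coins. A deterministic protocol is a special case of a randomized one, and \cite{AHJS} derive a
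deterministic equilibrium from deterministic RIS. Our three separations rule out every implication among
the four properties that does not follow from these.

The two failures of the equivalence have different causes. Theorem~\ref{thm:relay} depends on the ban on
forwarding. If RIS were relaxed to restrict only the messages that an agent uses for its own output, our
six-round protocol would solve it. No such relaxation restores the randomized equivalence, since $H(2,3)$
would still have an RIS algorithm and no equilibrium.

Theorem~\ref{thm:two} in turn depends on the equilibrium being exact. With two hubs one can run the protocol
of Section~\ref{sec:coins} with two points in place of three. The proof of part 2 of
Lemma~\ref{lem:labels} then gives $P[D_i=v]\le\frac12+\varepsilon$ for any $\varepsilon>0$, once $Q$ is
large enough. The third hub is what removes the last $\varepsilon$. It makes a tampering on a small fraction
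$\delta$ of the shares lose order $\delta$ through aborts, while it gains only order $n\delta^2$.

Several questions remain open:
\begin{itemize}
\item Which networks have a randomized equilibrium, and how hard is this to decide?
\item Is a deterministic equilibrium equivalent to deterministic RIS once forwarding is allowed?
\item Do coins enlarge the set of networks if honest agents may never abort?
\item How small can a network with an equilibrium and no RIS algorithm be? We made no attempt to minimize
ours.
\end{itemize}

\end{document}
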